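# Generalized Qualitative Probability and a Fair Die

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann's weakening of Savage's postulates allows preferences to be partial, events to be negligible, and likelihood to depend on the prizes. We ask how large an independent fair die a decider obeying these postulates can add to her world without having an additive utility. With $n$ states and $k$ consequences, a die with $O(k\sqrt n)$ faces forces a utility that respects all her preferences, and this order is optimal. When preferences are total, that utility represents them. When they are partial, forcing an exact representation by a set of utilities takes $n^{\Theta(nk)}$ faces.

## 1 INTRODUCTION

The classical derivations of expected utility give the decider an unlimited supply of chance. In [Savage, 1954] it takes the form of the arbitrarily fine partitions of postulate P6. In [Anscombe and Aumann, 1963] it is a roulette wheel that realizes every lottery. The postulates of [Lehmann, 1996] make no such provision. They also give up the completeness of preferences and Savage's P4, and they let one event be negligible compared to another. The beliefs they lead to are the *generalized qualitative probabilities*.

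Lehmann leaves the utility theory of these structures open, and suggests that something weaker than P6 might support it. He also recalls Savage's guess that a theory of partially ordered preferences would lose much of its power.

We study both matters through one question. Suppose a decider's postulates continue to hold when a single fair die, irrelevant to her original problem, is added to her state space. How many faces must the die have before her original preferences are forced to come from additive utilities? For $n$ states and $k$ consequences, the answer has three parts.

- **Existence of a utility takes $\Theta(k\sqrt n)$ faces**, that is, $\log_2k+\frac12\log_2n+O(1)$ tosses of a coin (Theorems 1 and 3). Such a die forces a utility that respects every indifference and every strict preference. As P4 is absent, the utility may depend on the state. The lower bound holds even under all of Savage's P1–P5.

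- **For total preferences, the same die gives a representation**, and the irrelevance of the die need not be assumed (Corollary 2). In particular, $\Theta(\sqrt n)$ faces are what it takes to turn a qualitative probability into a probability measure.

- **For partial preferences, a representation takes $n^{\Theta(nk)}$ faces**, that is, $\Theta(nk\log n)$ tosses (Theorems 2 and 4). Here a set of utilities must also account for every case in which the decider is undecided. The gap between the two thresholds measures the loss of power that Savage anticipated.

The closest earlier work is [Kraft *et al.*, 1959]. It shows that a finite qualitative probability need not agree with any measure, and that repeatedly splitting states into equally probable halves rules out such examples. This *polarization* is the basis of the axiomatizations in [Burgess, 2010] and [Ibeling *et al.*, 2023]. In [Kaplan and Fine, 1977], additivity is obtained from many independent, identically distributed trials. For partial preferences over all lotteries, utilities and sets of utilities are studied in [Aumann, 1962], [Dubra *et al.*, 2004] and [Nau, 2006]. For partial orders on events, sets of measures are characterized in [Alon and Lehrer, 2014], by a cancellation condition that is strictly stronger than the usual one [Harrison-Trainor *et al.*, 2016].

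We know of no earlier determination of how much randomization is needed. The direct argument takes a violated cancellation condition [Scott, 1964] and gives each of its comparisons a face of its own. That bounds the size of the die by a determinant, $n^{O(nk)}$. Our results show that this is far too large for the existence of a utility, and is the right order of growth for representing partial preferences.

## 2 PREFERENCES AND UTILITIES

The set $S$ has $n$ states and the set $F$ has $k\ge2$ consequences. Events are subsets of $S$, and acts are functions from $S$ to $F$. Each event $A$ carries a relation $\le_A$ on acts, with symmetric part $\sim_A$ and strict part $<_A$. We write $f=_Ag$ when $f$ and $g$ agree on $A$. A *preference structure* is such a family satisfying Lehmann's postulates, in which $A$ and $B$ are disjoint.

**(Q1)** Each $\le_A$ is transitive.

**(Q2)** If $f=_Ag$, then $f\sim_Ag$.

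**(Q3)** If $f\le_Ag$ and $f\sim_Bg$, then $f\le_{A\cup B}g$.

**(Q4)** If $f\le_{A\cup B}g$ and $f\sim_Bg$, then either $f\le_Ag$ or the relations $\le_{A\cup B}$ and $\le_B$ coincide.

**(Q5)** Preference between constant acts is the same on all non-empty events.

**(Q6)** There are constants $c,d$ with $d<c$.

Lehmann displays (Q5) for non-null events and discusses it for non-empty ones. We take the second reading, so a non-empty event may be negligible but is never null. A structure is *total* if every $\le_A$ is total.

The bet $w_A^{c,d}$ gives $c$ on $A$ and $d$ elsewhere. The generalized qualitative probability of a structure puts $A\le B$ when $w_A^{c,d}\le_{A\cup B}w_B^{c,d}$ for all $d<c$. Lehmann considers two further postulates, the first being his version of P4. We never assume them, but our counterexamples satisfy both.

**(R)** Whether $w_A^{c,d}\le_{A\cup B}w_B^{c,d}$ holds is the same for all pairs $d<c$.

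**(Q7)** Let $A,B$ be disjoint subsets of $X$ with $w_A^{c,d}\le_{A\cup B}w_B^{c,d}$. Let $f$ be $d$ on $A$, let $g$ be $d$ on $B$, and let $f',g'$ result from changing those values to $c$. Then $f\le_Xg$ implies $f'\le_Xg'$.

We first describe the states that matter on a given event. Call $X\subseteq A$ *idle* in $A$ if any two acts that agree on $A-X$ are indifferent given $A$. Let $A^*$ be the set of $s\in A$ for which $\{s\}$ is not idle in $A$. The next lemma is a finite form of Lehmann's observation that negligibility is modular.

**Lemma 1**

1. *$X\subseteq A$ is idle in $A$ iff it misses $A^*$.*
2. *If $X\subseteq A$ meets $A^*$ and $f=_{A-X}g$, then $f\le_Ag$ iff $f\le_Xg$.*
3. *The relations $\le_A$ and $\le_{A^*}$ coincide.*
4. *There is an ordered partition $S_1,S_2,\dots$ of $S$ such that $A^*=A\cap S_\ell$, where $S_\ell$ is the first block that $A$ meets.*

**Proof:** Subsets of idle sets are idle. A union of two idle sets is idle, since one may change an act on one set and then on the other. This gives 1.

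If $X$ is not idle, then $\le_A$ and $\le_{A-X}$ differ, by (Q2). Now (Q3) and (Q4) give 2.

For 3, let $A$ be non-empty. By (Q5) and (Q6), $A$ is not idle in itself, so $A^*\ne\emptyset$. Let $g'$ agree with $g$ on $A^*$ and with $f$ elsewhere. Then $g'\sim_Ag$ and $g'\sim_{A^*}g$. By 2, $f\le_Ag'$ iff $f\le_{A^*}g'$.

Finally, let $B\subseteq A$ meet $A^*$. By 2 and (Q2), a state of $B$ is idle in $B$ iff it is idle in $A$. Hence $B^*=B\cap A^*$. Taking $S_1=S^*$, $S_2=(S-S_1)^*$, and so on, gives 4. ∎

We call the blocks $S_\ell$ the *levels*. For $U:S\times F\to\mathbb R$, put
$$U_A(f)=\sum_{s\in A^*}U(s,f(s)).$$

**Definition 1** *The function $U$ is a* utility *for the structure if $f\le_Ag$ implies $U_A(f)\le U_A(g)$, with strict inequality when $f<_Ag$. A set $\mathcal U$ of such functions on $S\times F$* represents *the structure if, for all $A,f,g$,*
$$f\le_Ag\iff U_A(f)\le U_A(g)\ \text{ for every }U\in\mathcal U .$$

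The first notion follows [Aumann, 1962]. For a total structure, any utility is by itself a representation. When $k=2$, a utility amounts to a positive weight on each state, and so to a probability measure on each level.

## 3 WHAT A FAIR DIE IMPLIES

Let $D=\{1,\dots,N\}$ be the set of faces. An act on $S$ is identified with the act on $S\times D$ that ignores the die.

**Definition 2** *An $N$-*extension *of a preference structure is a preference structure $(\preceq_X)$ on $S\times D$, with the same consequences, that satisfies the following two conditions.*

**(D1)** *Exchanging the values of an act at $(s,i)$ and $(s,j)$ gives an act indifferent to it, given $\{(s,i),(s,j)\}$.*

**(D2)** *For acts $f,g$ on $S$, $A\subseteq S$ and non-empty $E\subseteq D$, we have $f\preceq_{A\times E}g$ iff $f\le_Ag$.*

Condition (D1) says that the die is fair. If any two consequences are comparable, it says only that $(s,i)$ and $(s,j)$ are equally plausible. Condition (D2) says that information about the die does not affect the original problem. Deleting faces from an extension gives a smaller extension.

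Comparisons will be recorded as vectors. For $R\subseteq S$, let $Z(R)$ be the group of integer arrays $z$ on $R\times F$ with $\sum_cz(s,c)=0$ for every $s$. Write $e_{s,c}$ for the unit arrays and $z^+,z^-$ for the positive and negative parts of $z$. Put
$$\|z\|=\max_s\sum_cz^+(s,c)=\max_s\tfrac12\sum_c|z(s,c)|,\qquad Z_N(R)=\{z\in Z(R):\|z\|\le N\}.$$
For acts $f,g$ on $S\times D$ and $X\subseteq R\times D$, let
$$\delta_X(f,g)=\sum_{(s,i)\in X}\big(e_{s,g(s,i)}-e_{s,f(s,i)}\big).$$
These vectors make up $Z_N(R)$. Similarly, the vectors $\delta_A(f,g)=\sum_{s\in A}(e_{s,g(s)}-e_{s,f(s)})$, for acts on $S$ and $A\subseteq R$, make up $Z_1(R)$. An element $z$ of a set $C$ of vectors is *strict* if $-z\notin C$.

**Lemma 2** *Let a preference structure on $S\times D$ satisfy (D1). Each of its levels has the form $R\times D$. For each level there is a set $C\subseteq Z_N(R)$ with these properties.*

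1. *For $X\subseteq R\times D$, we have $f\preceq_Xg$ iff $\delta_X(f,g)\in C$.*
2. *If $y,z\in C$ and $\|y\|+\|z\|\le N$, then $y+z\in C$. The sum is strict if $y$ or $z$ is strict.*

**Proof:** If $(s,i)$ were in an earlier level than $(s,j)$, preference on this pair would be preference on $(s,i)$ alone. Exchanging two values $d<c$ would then violate (D1). So the levels have the stated form.

Fix a level $R\times D$ and condition on it. Let $\hat f(s,c)$ count the faces $i$ with $f(s,i)=c$. By (D1), (Q2) and (Q3), acts with the same counts are indifferent.

Given $f,g$, put $z=\hat g-\hat f$. Rearrange both acts so that, at each $s$, the first $\sum_cz^+(s,c)$ faces carry the multiset $z^-(s,\cdot)$ in $f$ and the multiset $z^+(s,\cdot)$ in $g$, each listed in a fixed order, and so that the acts agree on the remaining faces. If $z=0$, the acts are indifferent. Otherwise, Lemma 1(2) shows that their comparison is decided on those first faces. In both cases it depends only on $z$. This defines $C$ and proves 1 for $X=R\times D$. For a smaller non-empty $X$, change $g$ to agree with $f$ outside $X$ and apply Lemma 1(2) again. For empty $X$, note that $0\in C$.

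For 2, there is an act $f$ with $\hat f\ge y^-+z^-$. There are then acts $g,h$ with counts $\hat f+y$ and $\hat f+y+z$. Apply transitivity to $f\preceq g\preceq h$. ∎

**Lemma 3** *In an $N$-extension, the sets $R$ of Lemma 2 are the levels of the original structure, in the same order. For each of them, put $G=C\cap Z_1(R)$. Then:*

1. *for $A\subseteq R$, we have $f\le_Ag$ iff $\delta_A(f,g)\in G$;*
2. *for $v\in Z_1(R)$ and $1\le a\le N$, we have $av\in C$ iff $v\in G$.*

**Proof:** Write $(A\times D)^*=A'\times D$. If $s\in A-A'$, then $\{s\}\times D$ is idle in $A\times D$, so $s\notin A^*$ by (D2). If $s\in A'$, take two acts on $S$ that agree off $s$ and have values $d<c$ at $s$. By Lemma 1(2) and (D2), they are strictly ordered given $A\times D$, and hence given $A$. So $A'=A^*$, and the levels correspond. Both numbered claims follow from (D2) and the identity $\delta_{A\times E}(f,g)=|E|\,\delta_A(f,g)$. ∎

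Lemma 2 lets us add comparisons, provided the vectors stay short. We shall keep them short by splitting a long sum into two nearly equal halves. This use of discrepancy goes back to [Lovász *et al.*, 1986], and the recursive splitting of an integer solution appears in [Jansen and Rohwedder, 2023].

We use the theorem of [Spencer, 1985] in the following form. There is an absolute constant $K\ge1$ such that, for any $M\ge2m$ subsets of an $m$-element set, the elements can be given signs $\pm1$ whose sum over each subset has absolute value at most $K\sqrt{m\log_2(M/m)}$. Put
$$\Delta=2Kk\sqrt n .$$

**Lemma 4** *For any $v_1,\dots,v_m\in Z_1(R)$ with $m\le nk$, there are signs $\epsilon_i$ such that $\|\sum\epsilon_iv_i\|\le\Delta$ and $|\sum\epsilon_i|\le\Delta$.*

**Proof:** For $s\in R$ and $F'\subseteq F$, the number $\sum_{c\in F'}v_i(s,c)$ is $0$ or $\pm1$. Let $I(s,F')$ be the set of $i$ for which it is $1$. It is $-1$ exactly on $I(s,F-F')$.

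The non-empty sets $I(s,F')$, together with $\{1,\dots,m\}$, number at most $n2^k$. Pad the system to $nk$ elements and $n2^k$ sets. Spencer's theorem gives signs whose sum over each set has absolute value at most $K\sqrt{nk\cdot k}=\Delta/2$. The claim follows because $\|z\|=\max_{s,F'}\sum_{c\in F'}z(s,c)$. ∎

**Lemma 5** *Let $v_1,\dots,v_m\in G$ with $m\le nk$, and let $z=\sum\lambda_iv_i$, where the $\lambda_i$ are non-negative integers, not all zero. Suppose $B\ge\max(\Delta,\|z\|)$ and $N\ge2B$. Then $z\in C$. Moreover, $z$ is strict if some $v_i$ with $\lambda_i>0$ is strict.*

**Proof:** Fix $B$ and use induction on $|\lambda|=\sum\lambda_i$. The case $|\lambda|=1$ is immediate. Otherwise, by Lemma 2(2), it suffices to split $\lambda$ into two non-zero, non-negative integer vectors whose combinations of the $v_i$ both have norm at most $B$.

If $|\lambda|\le B$, any split will do. If $|\lambda|>B$, apply Lemma 4 to the $v_i$ with $\lambda_i$ odd, and put $\epsilon_i=0$ for the others. The vectors $(\lambda\pm\epsilon)/2$ are non-negative and integral. Each has coordinate sum at least $(|\lambda|-\Delta)/2>0$. Their combinations have norm at most $(\|z\|+\Delta)/2\le B$. ∎

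**Theorem 1** *A preference structure that has an $N$-extension with $N\ge2\Delta=4Kk\sqrt n$ has a utility.*

**Proof:** Fix a level $R$ and a strict $v_0\in G$. Suppose $-v_0$ lies in the real convex cone generated by $G$. By Carathéodory's theorem, it is a non-negative combination of linearly independent elements of $G$. There are at most $n(k-1)$ of these, and the coefficients are rational. Clearing denominators gives a relation $\sum\lambda_iv_i=0$ among at most $nk$ elements of $G$, with $\lambda_0>0$. Lemma 5, with $B=\Delta$, says that $0$ is strict, which is absurd.

By Farkas' lemma, some linear functional is therefore non-negative on $G$ and positive at $v_0$. Add these functionals over all strict $v_0\in G$. The result is an array on $R\times F$ that is non-negative on $G$ and positive on its strict elements. By Lemmas 1 and 3, the arrays obtained from the different levels together form a utility. ∎

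**Theorem 2** *A preference structure that has an $N$-extension with $N\ge2\max(\Delta,(2n)^{nk/2})$ is represented by a set of functions.*

**Proof:** Fix a level $R$, and let $w\in Z_1(R)$ be a non-zero element of the cone generated by $G$. Write $w=\sum_{i=1}^m\alpha_iv_i$, where $\alpha_i\ge0$ and the $v_i\in G$ are linearly independent.

Choose $m$ coordinates on which the $v_i$ remain independent, and let $a$ be the absolute value of the resulting determinant. Each $v_i$ has Euclidean length at most $\sqrt{2n}$, so $1\le a\le(2n)^{nk/2}$ by Hadamard's inequality. By Cramer's rule, the numbers $a\alpha_i$ are integers. Lemma 5 gives $aw\in C$, and Lemma 3(2) gives $w\in G$.

Thus $G$ contains every point of $Z_1(R)$ in its cone. Let $\mathcal U$ consist of the arrays whose restriction to each level is non-negative on the set $G$ of that level. By Farkas' lemma and Lemmas 1 and 3, $\mathcal U$ represents the structure. ∎

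## 4 DECIDERS WHO SURVIVE A LARGE DIE

We now show that both theorems are sharp. Each counterexample is an expected utility maximizer who departs from the classical theory only in her treatment of ties. The first lemma allows us to design that treatment separately.

Put $r=\max(1,k-2)$, so that $r\ge k/3$. Let $T$ be a set of at most $n/2$ auxiliary states. Let $Y$ be the group of integer arrays on $T\times\{0,\dots,r\}$ whose sum at each $t\in T$ is zero, with the same norm as before. For $L\subseteq Y$, write $L_N=\{y\in L:\|y\|\le N\}$.

**Lemma 6** *Let $L$ be a subgroup of $Y$ that contains every point of $Y$ in its real span. Let $N\ge1$, and let $C'\subseteq L_N$ satisfy:*

- *(a) $0\in C'$;*
- *(b) if $y,z\in C'$ and $\|y+z\|\le N$, then $y+z\in C'$;*
- *(c) for $v\in L_1$ and $1\le a\le N$, we have $av\in C'$ iff $v\in C'$.*

*Then there are a norm-preserving linear map $\iota:Y\to Z(S)$ and a preference structure on $S$ such that, whenever $\delta_S(f,g)=\iota(v)$ with $v\in L_1$,*
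$$f\le_Sg\iff v\in C'.$$
*The structure has an $N$-extension. Both the structure and the extension have a single level and satisfy (R) and (Q7). If $C'\cup-C'=L_N$, both are total.*

**Proof:** Take $S=\{1,\dots,n\}$, $F=\{0,\dots,k-1\}$ and $T=\{1,\dots,|T|\}$. Put $\theta=1$ if $k\ge3$ and $\theta=0$ if $k=2$. Define
$$\iota(y)(2t,j)=y(t,j),\qquad \iota(y)(2t-1,j+\theta)=-y(t,j),$$
with all other entries zero. Put $p(s)=(N+1)^{\theta s}$ and $u(j)=(N+1)^j$, and let
$$\mathrm{EU}(z)=\sum_{s,j}p(s)u(j)z(s,j).$$
Since $p(2t)u(j)=p(2t-1)u(j+\theta)$, the functional $\mathrm{EU}$ vanishes on $\iota(Y)$.

The group $Z(S)/\iota(L)$ is finitely generated and torsion-free. Hence there is a homomorphism $W:Z(S)\to\mathbb R$ with kernel $\iota(L)$. Let $C$ consist of $\iota(C')$ and all $z\in Z_N(S)$ for which $(\mathrm{EU}(z),W(z))$ is lexicographically greater than $(0,0)$. Then $C$ satisfies (a)–(c), with $Z(S)$ in place of $L$. If $C'\cup-C'=L_N$, then $C\cup-C=Z_N(S)$.

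Define $f\le_Ag$ by $\delta_A(f,g)\in C$, and $f\preceq_Xg$ by $\delta_X(f,g)\in C$. We check the postulates for both families at once.

Property (a) gives (Q2) and (D1), and (c) gives (D2). Property (b) gives (Q1), because $\delta_X(f,h)=\delta_X(f,g)+\delta_X(g,h)$. It gives (Q3), and the first alternative of (Q4), because $\delta$ is additive over disjoint events. It gives (Q7), because in that postulate
$$\delta_X(f',g')=\delta_X(f,g)+\delta_{A\cup B}(w_A^{c,d},w_B^{c,d}).$$
Since $p$ is positive and $u$ is increasing, (Q5) and (Q6) hold and no state is idle.

Postulate (R) is trivial when $k=2$. When $k\ge3$, the difference of two bets with prizes $d<c$ is $\sum_sx_s(e_{s,c}-e_{s,d})$, for integers $|x_s|\le N$ that do not depend on the prizes. Its $\mathrm{EU}$ is $(u(c)-u(d))\sum_sx_s(N+1)^s$, which vanishes only when every $x_s$ does. So bets are ordered by the measure that gives each $(s,i)$ the weight $p(s)$, whatever the prizes. ∎

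For the first lower bound we need comparisons that sum to zero, but whose substantial partial sums are all long. Two tools provide them.

The first is an expander. There is an absolute constant $\eta\in(0,1]$ with the following property. Every finite set $I$ has permutations $\pi_1,\pi_2$ such that, for every $J\subseteq I$, at least $\eta\min(|J|,|I-J|)$ pairs $(b,i)$ have exactly one of $i,\pi_b(i)$ in $J$. For large $I$, take a $4$-regular graph with isoperimetric number at least $\eta$ [Bollobás, 1988] and split it into two $2$-factors by Petersen's theorem. For the finitely many other sizes, take cyclic permutations and decrease $\eta$.

The second is a standard embedding of the kind introduced in [Kashin, 1977].

**Lemma 7** *For each $h\ge1$ there is a set $\Xi\subseteq\{0,1\}^h$ of size at most $513h$, containing the unit vectors, with this property. For any $y^1,\dots,y^r\in\mathbb Z^h$, some $\xi\in\Xi$ satisfies*
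$$\sum_j|\langle\xi,y^j\rangle|\ \ge\ \frac1{8\sqrt h}\sum_j|\operatorname{supp}y^j| .$$
*For $h=1$ one may take $\Xi=\{(1)\}$.*

**Proof:** Let $\sigma_1,\dots,\sigma_M$ be independent uniform vectors in $\{\pm1\}^h$, with $M=256h$. For a Euclidean unit vector $y$, the variable $\langle\sigma_1,y\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle\sigma_1,y\rangle|\ge1/\sqrt3$. Symmetrization and the contraction principle [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{\|y\|_2=1}\Big|\frac1M\sum_t|\langle\sigma_t,y\rangle|-\mathbb E|\langle\sigma_1,y\rangle|\Big|\le4\,\mathbb E\Big\|\frac1M\sum_t\sigma_t\Big\|_2\le4\sqrt{h/M}=\frac14 .$$
So for some choice of the $\sigma_t$, the average of $|\langle\sigma_t,y\rangle|$ is at least $\|y\|_2/4$ for every $y$.

Let $\Xi$ consist of the unit vectors and the positive and negative parts of the $\sigma_t$. Over these $2M$ parts, the average of $|\langle\xi,y\rangle|$ is at least $\|y\|_2/8$. For integral $y$ we have $\|y\|_2\ge|\operatorname{supp}y|^{1/2}\ge|\operatorname{supp}y|/\sqrt h$. Sum over $j$ and choose a $\xi$ that attains at least the average. The case $h=1$ is immediate. ∎

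**Theorem 3** *There is an absolute constant $\kappa>0$ such that, for $n\ge4$, $k\ge2$ and $1\le N<\kappa k\sqrt n$, some total preference structure has a total $N$-extension but no utility. Both the structure and the extension have a single level and satisfy (R) and (Q7).*

**Proof:** Put $h=\max(1,\lfloor n/2052\rfloor)$, so that $h\ge n/4104$. It suffices to treat $1\le N<\eta r\sqrt h/96$.

Let $I=\{1,\dots,r\}\times\{1,\dots,h\}$ and $m=rh$, and note that $m>96$. Take $\pi_1,\pi_2$ as above and $\Xi$ from Lemma 7. The auxiliary states are the pairs $t=(b,\xi)\in\{1,2\}\times\Xi$. There are at most $n/2$ of them.

For $\xi\in\Xi$, put $\gamma_\xi(j,l)=j$ if $\xi_l=1$, and $\gamma_\xi(j,l)=0$ otherwise. For $i\in I$ define
$$v_i=\sum_{t=(b,\xi)}\Big(e_{t,\gamma_\xi(\pi_b^{-1}(i))}-e_{t,\gamma_\xi(i)}\Big)\in Y_1 .$$
Write $Vx=\sum_ix_iv_i$. For $t=(b,\xi)$ and $1\le j\le r$,
$$(Vx)(t,j)=\sum_{l=1}^h\xi_l\,\big(x_{\pi_b(j,l)}-x_{(j,l)}\big).\tag{1}$$
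In particular, $\sum_iv_i=0$.

Taking unit vectors for $\xi$ in (1) shows that every difference $x_{\pi_b(i)}-x_i$ is an entry of $Vx$. The graph of $\pi_1,\pi_2$ is connected. Hence $Vx=0$ only for constant $x$, and $Vx$ is integral only when $x$ differs from an integer vector by a constant. So $L=V\mathbb Z^I$ satisfies the hypothesis of Lemma 6.

Suppose that $x\in\mathbb Z^I$ takes no value on more than $2m/3$ indices. Then some union of the sets on which $x$ is constant has between $m/3$ and $2m/3$ elements. By expansion, for one value of $b$, at least $\eta m/6$ of the differences $x_{\pi_b(i)}-x_i$ are non-zero. By (1) and Lemma 7,
$$\|Vx\|\ \ge\ \frac12\cdot\frac1{8\sqrt h}\cdot\frac{\eta m}{6}=\frac{\eta r\sqrt h}{96}>N .$$
It follows that each $y\in L_N$ equals $Vx(y)$ for a unique integer vector $x(y)$ that vanishes on more than $2m/3$ indices. Put $\phi(y)=\sum_ix(y)_i$.

Let $y$, $z$ and $y+z$ all lie in $L_N$. The vector $x(y)+x(z)-x(y+z)$ is constant. Three sets of more than $2m/3$ indices have a common element, so this constant is zero. Thus $\phi(y+z)=\phi(y)+\phi(z)$. Also $\phi(-y)=-\phi(y)$, and $\phi(av)=a\phi(v)$ for $v\in L_1$ and $1\le a\le N$.

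Therefore $C'=\{y\in L_N:\phi(y)\ge0\}$ satisfies (a)–(c), and $C'\cup-C'=L_N$. Apply Lemma 6. Since $\phi(v_i)=1$, each $\iota(v_i)$ is the vector of a strict preference. A utility would be positive on all these vectors, but their sum is zero. ∎

For the second lower bound, we arrange that the decider's indifferences determine one more comparison, but only after it has been repeated an enormous prime number of times. Hadamard matrices supply the amplification. They are used for a related purpose in the constructions of ill-conditioned matrices in [Alon and Vũ, 1997].

**Theorem 4** *There is an absolute constant $\kappa'>0$ such that, for $n\ge14$, $k\ge2$ and $1\le N<n^{\kappa'nk}$, some preference structure has an $N$-extension but is not represented by any set of functions. Both the structure and the extension have a single level and satisfy (R) and (Q7).*

**Proof:** Let $h$ be the largest power of two with $6h+2\le n$, so that $h\ge\max(2,n/14)$. Let $H$ be an $h\times h$ matrix of signs with $H^{\mathsf T}H=hI$. By Bertrand's postulate, there is a prime $q$ with $h^{rh}/2<q<h^{rh}$. Then $q\ge h^{rh/2}\ge n^{\kappa'nk}$ for an absolute $\kappa'>0$. It suffices to treat $N<q$.

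Write $q$ in base $h$ with $rh$ digits, allowing leading zeros. From the most significant to the least, call the digits
$$d_{1,1},\dots,d_{1,h},\ d_{2,1},\dots,d_{r,h}.$$

Take $3h+1$ auxiliary states. The vectors $e_{t,j}-e_{t,0}$, for $1\le j\le r$, form a basis of $Y$. For each $j$, name them
$$o_{j,1},\dots,o_{j,h},\qquad x_{j,0},\dots,x_{j,h},\qquad y_{j,1},\dots,y_{j,h},$$
where the letter and the second index determine the auxiliary state. The set $Y_1$ contains every difference of two basis vectors. It also contains every signed sum of basis vectors that belong to distinct auxiliary states. With $w=o_{1,1}$, it therefore contains
$$\begin{gathered}
o_{j,l}-w,\qquad x_{1,0},\qquad x_{j+1,0}-x_{j,h}\quad(j<r),\\
y_{j,l}-\sum_{a=1}^hH_{la}\,x_{j,a-1},\qquad
x_{j,l}-\sum_{a=1}^hH_{al}\,y_{j,a}-\sum_{a=1}^{d_{j,l}}o_{j,a},
\end{gathered}\tag{2}$$
for $1\le j\le r$ and $1\le l\le h$.

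Modulo the group generated by (2), we have
$$x_{j,l}\equiv h\,x_{j,l-1}+d_{j,l}\,w .$$
This is Horner's rule, and it gives $x_{r,h}\equiv qw$.

Define a homomorphism $\psi:Y\to\mathbb Z$ on the basis by
$$\begin{gathered}
\psi(o_{j,l})=1,\qquad\psi(x_{1,0})=0,\qquad\psi(x_{j+1,0})=\psi(x_{j,h}),\\
\psi(x_{j,l})=h\,\psi(x_{j,l-1})+d_{j,l},\qquad\psi(y_{j,l})=\sum_aH_{la}\,\psi(x_{j,a-1}).
\end{gathered}$$
It vanishes on (2), and $\psi(x_{r,h})=q$.

Take $L=Y$ and $C'=\{z\in Y_N:q\text{ divides }\psi(z)\}$. Conditions (a) and (b) are clear, and (c) holds because $q$ is a prime larger than $N$. Apply Lemma 6.

The images under $\iota$ of the vectors (2) and of $x_{r,h}$ are the vectors of indifferences. Every member of a representing set would vanish on them, and hence on $q\,\iota(w)$. Then $\iota(w)$ would also be the vector of an indifference. But $\psi(w)=1$, so $w\notin C'$. ∎

The four theorems determine both thresholds.

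**Corollary 1** *Consider preference structures with $n\ge14$ states and $k\ge2$ consequences. The least $N$ for which an $N$-extension guarantees a utility is $\Theta(k\sqrt n)$. The least $N$ for which it guarantees a representation is $n^{\Theta(nk)}$. The implied constants are absolute.*

## 5 FURTHER RESULTS

### 5.1 TOTAL PREFERENCES

For a total decider, fairness of the die already implies its irrelevance. A single finite partition can then take the place of P6 in deriving an additive utility for the original acts.

**Corollary 2** *Let a total preference structure on $S\times D$ satisfy (D1), with $N\ge4Kk\sqrt n$. Then its restriction to the acts and events that ignore the die is represented by a single utility.*

**Proof:** Define $f\le_Ag$ by $f\preceq_{A\times D}g$. This is a total preference structure on $S$. By Theorem 1, it suffices to check (D2).

Let $A$ be non-empty, let $R\times D$ be the first level that $A\times D$ meets, and put $v=\delta_{A\cap R}(f,g)$. By Lemmas 1 and 2, $f\preceq_{A\times E}g$ iff $|E|v\in C$. If $v\in C$, then $av\in C$ for all $1\le a\le N$, by Lemma 2(2). If $v\notin C$, then $-v$ is strict by totality, so each $-av$ is strict and $av\notin C$. In either case the comparison does not depend on $E$. ∎

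Consider now a qualitative probability in de Finetti's sense, in which every non-empty event is more probable than $\emptyset$. It defines a total structure with two consequences and one level: given $X$, compare the bets on $A$ and $B$ by comparing $A\cap X$ with $B\cap X$. Every such structure arises in this way. Corollary 2 and Theorem 3 thus have the following special case.

**Corollary 3** *Let $N\ge8K\sqrt n$. A qualitative probability of this kind on $n$ states agrees with a probability measure iff it is the marginal of a qualitative probability on $S\times D$ in which $(s,i)$ and $(s,j)$ are always equally probable. For $n\ge4$ and $1\le N<2\kappa\sqrt n$, the "if" direction fails.*

For the "only if" direction, multiply the measure by the uniform measure on $D$.

Theorem 3 also bears on Lehmann's closing suggestion that (Q7), together with additivity of beliefs, might replace P6. For $k\ge3$, its examples satisfy P1–P5 and (Q7). By the proof of Lemma 6, their beliefs are given by a probability measure. They still have no utility, so those assumptions alone do not suffice on a finite state space.

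### 5.2 A CONVERSE, AND OPEN PROBLEMS

When the consequences are comparable, the conclusion of Theorem 2 is also sufficient for an extension.

**Lemma 8** *Suppose that any two consequences are comparable and that $\mathcal U$ represents the structure. Then the structure has an $N$-extension for every $N$.*

**Proof:** Let $X^\circ$ be the part of $X$ in the first set $S_\ell\times D$ that it meets. Put $f\preceq_Xg$ iff
$$\sum_{(s,i)\in X^\circ}U(s,f(s,i))\le\sum_{(s,i)\in X^\circ}U(s,g(s,i))\quad\text{for all }U\in\mathcal U .$$
Conditions (Q1), (Q2), (D1) and (D2) are immediate. For disjoint $X,X'$, the set $(X\cup X')^\circ$ is $X^\circ$, $X'^\circ$ or their union. In each case (Q3) and (Q4) hold.

If $d\le c$, then $U(s,d)\le U(s,c)$ for all $s$ and all $U\in\mathcal U$. If $d<c$, then for each $s$ some $U$ makes this inequality strict. Since any two consequences are comparable, (Q5) and (Q6) follow. ∎

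With comparable consequences, therefore, a structure that admits one die of the size in Theorem 2 admits every die. For total structures, the die of Theorem 1 is already enough.

We have not determined the constants in Corollary 1. Our lower bound for utilities leaves out $n=2,3$, and our lower bound for representations leaves out $n<14$. It would also be of interest to know how the first threshold changes when the utility is required to be the same function in every state, up to a probability weight.

## References

[Alon and Lehrer, 2014] S. Alon and E. Lehrer. Subjective multi-prior probability: a representation of a partial likelihood relation. *Journal of Economic Theory*, 151:476–492, 2014.

[Alon and Vũ, 1997] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

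[Anscombe and Aumann, 1963] F. J. Anscombe and R. J. Aumann. A definition of subjective probability. *Annals of Mathematical Statistics*, 34:199–205, 1963.

[Aumann, 1962] R. J. Aumann. Utility theory without the completeness axiom. *Econometrica*, 30:445–462, 1962.

[Bollobás, 1988] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9:241–244, 1988.

[Burgess, 2010] J. P. Burgess. Axiomatizing the logic of comparative probability. *Notre Dame Journal of Formal Logic*, 51:119–126, 2010.

[Dubra *et al.*, 2004] J. Dubra, F. Maccheroni, and E. A. Ok. Expected utility theory without the completeness axiom. *Journal of Economic Theory*, 115:118–133, 2004.

[Harrison-Trainor *et al.*, 2016] M. Harrison-Trainor, W. H. Holliday, and T. F. Icard. A note on cancellation axioms for comparative probability. *Theory and Decision*, 80:159–166, 2016.

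[Ibeling *et al.*, 2023] D. Ibeling, T. Icard, K. Mierzewski, and M. Mossé. Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

[Jansen and Rohwedder, 2023] K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. *Mathematics of Operations Research*, 48:1481–1495, 2023.

[Kaplan and Fine, 1977] M. Kaplan and T. L. Fine. Joint orders in comparative probability. *Annals of Probability*, 5:161–179, 1977.

[Kashin, 1977] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41:334–351, 1977.

[Kraft *et al.*, 1959] C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

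[Lehmann, 1996] D. Lehmann. Generalized qualitative probability: Savage revisited. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*, 1996. arXiv:cs/0202030.

[Lovász *et al.*, 1986] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[Nau, 2006] R. Nau. The shape of incomplete preferences. *Annals of Statistics*, 34:2430–2448, 2006.

[Savage, 1954] L. J. Savage. *The Foundations of Statistics*. John Wiley, 1954.

[Scott, 1964] D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.

[Spencer, 1985] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.
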